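# Spread Profiles, False Plateaus and Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dunne proposed reading the intrinsic dimension of data from plateaus in the growth rate of Willerton's spread. We determine which growth patterns a finite set can produce. The spread $\sigma$ of any $N$ points of $\mathbb R^n$ satisfies
$$\frac1s\int_0^s\Big(\frac{\sigma(s)}{\sigma(t)}\Big)^{1/n}dt\le e\Big(1+\frac2n\ln N\Big)\qquad(s>0).$$
We show that this inequality and the bound $\sigma\le N$ are the only obstructions to approximating a prescribed nondecreasing integer-valued profile on a bounded range of scales. This holds up to a factor in $\ln N$ that depends on $n$ and the accuracy.

As a consequence, the longest plateau at a height $D>n$ produced by $N$ points of a closed connected $n$-manifold covers a ratio of scales of order $(\ln N)^{n/(D-n)}$. The worst-case sets can be chosen to satisfy Dunne's sampling condition. We also find the best coefficient of $\ln N$ in the inequality to within a factor $1+1/n$, and exactly when $n=1$.

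## 1 Introduction

The spread is a scale-dependent size of a metric space, due to Willerton [11]. Dunne [4] proved that the spread of a compact Riemannian manifold has growth exponent equal to the dimension. He also proved that evenly distributed finite subsets approximate the spread and its growth rate at each fixed scale. This paper asks what can be inferred from the whole graph of the spread of a single finite set.

### 1.1 The Spread of a Finite Set

A *weighted set* is a finite subset $X$ of a metric space $(M,d)$ together with a probability measure $\mu$ that charges every point of $X$. For $z\in M$, $x\in X$ and $t\ge0$ put
$$Z_t(z)=\sum_{y\in X}\mu(y)e^{-td(z,y)},\qquad w_t(x)=\frac{\mu(x)}{Z_t(x)},\qquad \sigma_\mu(t)=\sum_{x\in X}w_t(x).$$
The function $\sigma_\mu$ is the *spread*, and $\mathcal G\sigma_\mu(t)=t\sigma_\mu'(t)/\sigma_\mu(t)$ is the *instantaneous spread dimension*. The spread is nondecreasing, with $\sigma_\mu(0)=1$ and $w_t\le 1$.

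An *$N$-point set* always carries the uniform measure, and its spread is written $\sigma_X$. We also put $L(\mu)=-\ln\min_x\mu(x)$, which is $\ln N$ in the uniform case.

By a *closed $n$-manifold* we mean a compact connected Riemannian manifold without boundary, of dimension $n\ge1$. Its distance is the Riemannian one or, for a smooth submanifold of a Euclidean space, optionally the Euclidean one. Its volume is normalised to be $1$. The volume of the unit ball in $\mathbb R^n$ is $\omega_n$.

**Definition 1.1.** For a nondecreasing function $\phi:[0,\infty)\to[1,\infty)$, let
$$\mathcal A_n(\phi)=\sup_{s>0}\ \frac1s\int_0^s\Big(\frac{\phi(s)}{\phi(t)}\Big)^{1/n}dt .$$

This is the Muckenhoupt $A_1$ constant [9] of the weight $\phi^{-1/n}$ on the half-line, and it is at least $1$. If $\phi$ is constant on $[s_0,\infty)$, the supremum may be restricted to $s\le s_0$.

**Definition 1.2.** A *profile* is a bounded, nondecreasing, right-continuous, integer-valued function $\phi$ on $[0,\infty)$ with $\phi(0)=1$ and $\max\phi\ge2$. A weighted set *$\varepsilon$-realises* $\phi$ on an interval if, for all $t$ in that interval,
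$$e^{-\varepsilon}\phi(e^{-\varepsilon}t)\le\sigma_\mu(t)\le e^{\varepsilon}\phi(e^{\varepsilon}t).$$

### 1.2 Plateaus and Intrinsic Dimension

In practice the dimension is estimated by locating a peak or plateau of $\mathcal G\sigma_X$, and longer plateaus are trusted more. See [4, Heuristic 1] and [5, Section 3]. The approximation theorems of [4] hold at fixed $t$, so they do not say how long a plateau must be to deserve this trust.

**Definition 1.3.** An interval $[t_1,t_2]\subset(0,\infty)$ with $t_1<t_2$ has *length* $t_2/t_1$. Its *height* for $X$ is the mean of $\mathcal G\sigma_X$ with respect to $\ln t$, that is,
$$\frac{\ln(\sigma_X(t_2)/\sigma_X(t_1))}{\ln(t_2/t_1)}.$$

**Definition 1.4.** An $N$-point subset of a closed manifold has *mesh at most $h$* if the manifold can be partitioned into $N$ measurable sets of volume $1/N$ and diameter at most $h$, each containing one of the points.

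The finite sampling condition [4, Definition 3.1] concerns sequences of such sets whose mesh tends to zero. Every finite subset of $M$ has mesh at most $\operatorname{diam}M$.

**Main Result.**

1. *Let $\phi$ be a profile with maximum $K$, let $0<\varepsilon\le\frac12$, and choose $T$ with $\phi(e^{-\varepsilon}T)=K$. The least size $N$ of a subset of $\mathbb R^n$ that $\varepsilon$-realises $\phi$ on $[0,T]$ satisfies*
$$\ln N\asymp \mathcal A_n(\phi)+\ln K,$$
*with constants depending only on $n$ and $\varepsilon$* (Theorem 3.6).

2. *Let $M$ be a closed $n$-manifold, let $D>n$ and $h\le\operatorname{diam}M$, and suppose $Nh^n$ is large. Among $N$-point subsets of mesh at most $h$, the greatest length of an interval of height at least $D$ has order*
$$\big(\ln (Nh^n)\big)^{n/(D-n)}.$$
*This order is attained on intervals throughout which $\mathcal G\sigma_X$ is within any prescribed tolerance of $D$. The constants depend on $M$, $D$ and the tolerance* (Theorem 4.2).

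Taking $h=N^{-1/(2n)}$ shows that the hypotheses of [4] allow arbitrarily long plateaus at every height above the true dimension. In the other direction, a plateau at height $D$ that is longer than the stated power of $\ln N$ rules out $M$, with no assumption on how the points were sampled. These are worst-case statements, and our examples are clustered sets rather than random samples.

**Remark 1.5.** The closest earlier bounds concern one scale at a time. Willerton bounds spread by maximum diversity and by magnitude [11, Theorem 2]. Meckes shows that the growth of maximum diversity gives the Minkowski dimension [8]. A ceiling of order $\ln N$ for a different estimator, the correlation dimension, is due to Eckmann and Ruelle [6]. We know of no earlier characterisation of spread profiles, or sharp bound on the length of a false plateau.

## 2 An Integral Inequality for the Spread

In this section $M$ is $\mathbb R^n$ or a closed $n$-manifold, and $(X,\mu)$ is a weighted set in $M$ with spread $\sigma$. For $z\in M$, define a probability distribution on $X$ by
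$$P_t(z,y)=\frac{\mu(y)e^{-td(z,y)}}{Z_t(z)}.$$

**Lemma 2.1.** For all $z\in M$ and $y\in X$,
$$e^{-2td(z,y)}w_t(y)\le P_t(z,y)\le w_t(y).$$

*Proof.* The triangle inequality gives $e^{-td(z,y)}Z_t(y)\le Z_t(z)\le e^{td(z,y)}Z_t(y)$. ∎

**Lemma 2.2.** There is a constant $\kappa=\kappa(M)$, equal to $1$ for $\mathbb R^n$, such that for all $y\in M$ and $s,\alpha>0$,
$$\sum_{x\in X}w_s(x)e^{-\alpha d(x,y)}\le\kappa^n\Big(1+\frac{2s}{\alpha}\Big)^n .$$

*Proof.* Let $I(x,\alpha)=\int_Me^{-\alpha d(x,z)}\,d\mathrm{vol}(z)$. In $\mathbb R^n$ this equals $n!\,\omega_n\alpha^{-n}$. On a closed manifold, $\mathrm{vol}\,B(x,r)\asymp\min(1,r^n)$ for either distance, so
$$I(x,\alpha)=\int_0^\infty e^{-v}\,\mathrm{vol}\,B(x,v/\alpha)\,dv\asymp(1+\alpha)^{-n}.\tag{1}$$
In both cases $I(y,\alpha)\le(\kappa\beta/\alpha)^nI(x,\beta)$ for all $x,y\in M$ and $\beta\ge\alpha$.

By Lemma 2.1, $\sum_xw_s(x)e^{-2sd(z,x)}\le1$ for every $z$. Multiply by $e^{-\alpha d(z,y)}$, which is at least $e^{-\alpha d(z,x)}e^{-\alpha d(x,y)}$, and integrate over $z$. This gives
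$$\sum_xw_s(x)e^{-\alpha d(x,y)}I(x,2s+\alpha)\le I(y,\alpha),$$
and the result follows on taking $\beta=2s+\alpha$. ∎

**Theorem 2.3.** For $0\le r<s$,
$$\frac1s\int_r^s\Big(\frac{\sigma(s)}{\sigma(t)}\Big)^{1/n}dt\le e\kappa\Big(1+\frac2n\ln\max_{x\in X}\frac1{w_r(x)}\Big).$$
In particular, every $N$-point set satisfies $\mathcal A_n(\sigma_X)\le e\kappa(1+\frac2n\ln N)$.

*Proof.* We may assume $|X|\ge2$. Fix $s$. For $t\le s$, define a probability distribution on pairs, and its mean distance, by
$$\pi_t(x,y)=\frac{w_s(x)}{\sigma(s)}P_t(x,y),\qquad \rho(t)=\sum_{x,y}\pi_t(x,y)d(x,y)>0 .$$
We have $\sum_yP_t(x,y)d(x,y)=-\partial_t\ln Z_t(x)$ and $Z_s(x)\ge\mu(x)$. Hence
$$\int_r^s\rho(t)\,dt=\sum_x\frac{w_s(x)}{\sigma(s)}\ln\frac{Z_r(x)}{Z_s(x)}\le\ln\max_x\frac1{w_r(x)}.\tag{2}$$

On the other hand, Lemma 2.1 gives
$$\pi_t(x,y)\le w_s(x)w_t(y)/\sigma(s).\tag{3}$$
By Jensen's inequality, (3) and Lemma 2.2, for every $\alpha>0$,
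$$e^{-\alpha\rho(t)}\le\sum_{x,y}\pi_t(x,y)e^{-\alpha d(x,y)}\le\frac{\sigma(t)}{\sigma(s)}\,\kappa^n\Big(1+\frac{2s}\alpha\Big)^n .$$
The choice $\alpha=n/\rho(t)$ yields
$$\Big(\frac{\sigma(s)}{\sigma(t)}\Big)^{1/n}\le e\kappa\Big(1+\frac{2s\rho(t)}n\Big).$$
Integrate over $[r,s]$ and apply (2). For the last assertion take $r=0$, where $w_0=1/N$. ∎

**Remark 2.4.** The kernel $P_t$ is the exponential mechanism of McSherry and Talwar [10]. Lemma 2.1 shows that $\ln\sigma(t)$ is its maximal leakage in the sense of Issa, Wagner and Kamath [7]. The lower bound on $\rho(t)$ is a volume argument of a kind familiar from rate–distortion theory and metric privacy; compare [2]. The identity in (2) is what allows all scales to be combined.

## 3 Realising a Prescribed Spread

We now prove the converse. We first decide where each point lies and at which scale it should become visible. We then choose masses that hide it until that scale. In this section $C$ denotes constants depending only on $n$ and $\varepsilon$.

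**Definition 3.1.** A *schedule* is a finite set $Y\subset\mathbb R^n$ with a function $b:Y\to[0,\infty)$ such that the sets $Y_t=\{x:b(x)\le t\}$ have two properties:

- $Y_0$ is a single point;
- for $t>0$, distinct points of $Y_t$ are at distance at least $1/t$.

Its *cost* and *depth* are
$$V=\max_{x\in Y}\int_0^\infty\operatorname{dist}(x,Y_t)\,dt,\qquad \Delta=\max_{x\in Y}\#\big\{\lfloor\log_2|x-y|\rfloor: y\in Y\setminus\{x\}\big\}.$$

### 3.1 Choosing the Points

**Lemma 3.2.** Let $\phi$ be a profile with maximum $K$, and let $0<\varepsilon\le1$. There is a schedule such that
$$\frac{\phi(t)}{1+\varepsilon}\le|Y_t|\le(1+\varepsilon)\phi(t)\quad(t\ge0),\qquad V\le C(\mathcal A_n(\phi)+\ln K),\qquad\Delta\le C\ln K .$$

*Proof.* **Rounding.** Put $s_0=0$, and let $s_{j+1}$ be the least $t$ with $\phi(t)\ge(1+\varepsilon)\phi(s_j)$, for as long as it exists. Let $\psi(t)=\phi(s_j)$, where $s_j$ is the last of these times not exceeding $t$. Then $\phi/(1+\varepsilon)\le\psi\le\phi$ and
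$$A:=\mathcal A_n(\psi)\le2\mathcal A_n(\phi).$$
The function $\psi$ has at most $C\ln K$ jumps, and its jump at $s_j$ is at least $\varepsilon\psi(s_j)/2$.

Write $S(t)=\int_0^t\psi^{-1/n}$. The definition of $A$ says that
$$\psi(t)\le(At/S(t))^n.\tag{4}$$
For $p\in\mathbb Z$, let *block $p$* consist of the jump times $s_j$ with $2^p\le S(s_j)<2^{p+1}$. We consider only nonempty blocks. Let $T_p$ be the last time in block $p$, let $H_p(t)$ be the sum of its jumps up to time $t$, and let $H_p=H_p(T_p)$. Thus
$$\psi(t)=1+\sum_pH_p(t),\qquad \varepsilon\psi(T_p)/2\le H_p\le K.$$

**The points.** Put $R_p=2A\,2^{-p}$, and assign to block $p$ the cube $Q_p=R_p(2e_1+[0,1)^n)$. This cube is at distance at least $R_p/2$ from the origin and from every smaller cube.

List the dyadic points of $Q_p$ in order of generation, so that the first $2^{ni}$ of them form a grid of step $2^{-i}R_p$. For $k\ge1$, the first $k$ points are $\frac12R_pk^{-1/n}$-separated. Every point of $Q_p$ is within $2\sqrt n\,R_p(k+1)^{-1/n}$ of one of them.

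Let $Y_t$ consist of the origin and the first $k_p(t)$ points of each $Q_p$, where
$$k_p(t)=\max\{H_p(t),\lfloor m_p(t)\rfloor\},$$
$$m_p(t)=\min\Big\{H_p,\ \Big(\frac{R_pt}2\Big)^n,\ \frac\varepsilon4\Big(\frac{S(t)}{2^{p+1}}\Big)^{n/2}\psi(t)\Big\}.$$
Each $k_p$ is nondecreasing and right-continuous. It vanishes at $0$ and equals $H_p$ for $t\ge T_p$.

**Separation.** If $H_p(t)>0$ then $S(t)\ge2^p$, so (4) gives $H_p(t)\le(R_pt/2)^n$. Hence $k_p(t)\le(R_pt/2)^n$ for all $t$. The points of $Y_t\cap Q_p$ are therefore $1/t$-separated. If there are any such points, then also $R_p/2\ge1/t$. So we have a schedule.

**Cardinality.** Clearly $|Y_t|\ge\psi(t)$. We can have $k_p(t)>H_p(t)$ only when $t<T_p$, and then $S(t)<2^{p+1}$. Therefore
$$|Y_t|-\psi(t)\le\frac\varepsilon4\psi(t)\sum_{p:\,2^{p+1}>S(t)}\Big(\frac{S(t)}{2^{p+1}}\Big)^{n/2}\le\frac{\varepsilon\psi(t)}{4(1-2^{-1/2})}\le\varepsilon\psi(t).$$

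**Cost.** Let $x\in Y\cap Q_p$. Using the origin when $k_p(t)=0$, we have
$$\operatorname{dist}(x,Y_t)\le CR_p\max\{1,m_p(t)\}^{-1/n}.$$
This distance vanishes for $t\ge T_p$. Split $[0,T_p]$ according to which of the three terms defining $m_p(t)$ is least. Up to the factor $C$, the three parts contribute at most
$$R_pT_pH_p^{-1/n}\le CR_pT_p\psi(T_p)^{-1/n}\le CR_pS(T_p)\le CA,$$
$$R_p\int_0^{2K^{1/n}/R_p}\min\Big\{1,\frac2{R_pt}\Big\}dt=2+\frac2n\ln K,$$
$$CR_p2^{(p+1)/2}\int_0^{T_p}S(t)^{-1/2}S'(t)\,dt\le CR_p2^{p+1}\le CA .$$

**Depth.** Distances within $Y\cap Q_p$ lie between $\frac12R_pK^{-1/n}$ and $\sqrt nR_p$. Distances from $Q_p$ to the origin or to a smaller cube lie between $R_p/2$ and $CR_p$. There are at most $C\ln K$ cubes, so $\Delta\le C\ln K$. ∎

### 3.2 Choosing the Masses

Passing mass down a nested family of separated sets is an idea familiar from the construction of doubling measures by Vol'berg and Konyagin [12]. Here the transfers are exponentially small.

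**Lemma 3.3.** Let $0<\varepsilon\le1$. There is $B=B(n,\varepsilon)$ with the following property. For every schedule with $|Y|\ge2$, the dilate $BY$ carries a measure $\mu$ that $\varepsilon$-realises $t\mapsto|Y_t|$ on $[0,\infty)$, and $L(\mu)\le C(V+\Delta)$.

*Proof.* We work on $Y$ with the distance $d(x,y)=B|x-y|$. For $j\in\mathbb Z$ set
$$\delta=\varepsilon/3,\qquad a=1-e^{-\delta},\qquad \tau_j=e^{2\delta j},\qquad u_j=e^\delta\tau_j,\qquad X_j=Y_{\tau_j}.$$
The set $X_j$ is $B$-separated for the distance $\tau_jd$. So at most $(2k+3)^n$ of its points lie within $(k+1)B$ of a given one. We can therefore fix $B\ge2$ so large that
$$\sum_{x\in X_j\setminus\{y\}}\big(1+\tau_jd(x,y)\big)e^{-a\tau_jd(x,y)}\le\delta^2\qquad(j\in\mathbb Z,\ y\in X_j).\tag{5}$$

Choose $J$ with $X_J=Y$. Define a Markov chain $\xi_j\in X_j$ for $j\le J$. It sits at the point of $Y_0$ while $|X_j|=1$, and moves according to
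$$\mathbb P(\xi_j=x\mid\xi_{j-1}=y)=\frac{e^{-\tau_jd(x,y)}}{c_j(y)},\qquad c_j(y)=\sum_{z\in X_j}e^{-\tau_jd(z,y)}.$$
By (5), $1\le c_j(y)\le1+\delta^2$. Let $\mu_j$ be the law of $\xi_j$, and let $\mu=\mu_J$.

**The spread of $\mu_j$.** On $X_j$, the function $\mu_j$ is a positive combination of the functions $e^{-\tau_jd(\cdot,y)}$. Hence $\mu_j(x')\le e^{\tau_jd(x,x')}\mu_j(x)$ for $x,x'\in X_j$. Since $u_j-\tau_j\ge a\tau_j$, (5) gives $Z^{\mu_j}_{u_j}(x)\le(1+\delta^2)\mu_j(x)$ on $X_j$. Thus
$$e^{-\delta}|X_j|\le\sigma_{\mu_j}(u_j)\le|X_j|.\tag{6}$$

**The effect of later steps.** For $j<i\le J$, put $\theta_i=u_j/\tau_i\le1-a$. For $r\ge0$ we have $e^{-r}(e^{\theta_ir}-1)\le\theta_ire^{-ar}$. So (5) gives
$$\mathbb E\big[e^{u_jd(\xi_i,\xi_{i-1})}\mid\xi_{i-1}\big]\le1+\delta^2\theta_i .$$
Also $\sum_{i>j}\theta_i\le1/(2\sinh\delta)\le1/(2\delta)$. The triangle inequality and the Markov property now give
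$$\mathbb E\big[e^{u_jd(\xi_J,\xi_j)}\mid\xi_j\big]\le e^{\delta/2}.$$
By Jensen's inequality, $\mathbb E[e^{-u_jd(\xi_J,\xi_j)}\mid\xi_j]\ge e^{-\delta/2}$. Consequently, whenever $\ln f$ is $u_j$-Lipschitz,
$$e^{-\delta/2}\le\frac{\int f\,d\mu}{\int f\,d\mu_j}\le e^{\delta/2}.$$

Apply this first to $f=e^{-u_jd(z,\cdot)}$, which compares $Z^\mu_{u_j}$ with $Z^{\mu_j}_{u_j}$ pointwise. Then apply it to $f=1/Z^{\mu_j}_{u_j}$. We find that $\sigma_\mu(u_j)/\sigma_{\mu_j}(u_j)\in[e^{-\delta},e^\delta]$. With (6), this gives
$$e^{-2\delta}|X_j|\le\sigma_\mu(u_j)\le e^{2\delta}|X_j| .$$
These bounds extend to $j>J$, because $\sigma_\mu$ is nondecreasing and at most $|Y|$.

If $u_j\le t\le u_{j+1}$, then $\tau_j\ge e^{-3\delta}t$ and $\tau_{j+1}\le e^\delta t$. By monotonicity, $\mu$ therefore $\varepsilon$-realises $|Y_t|$.

**The smallest mass.** Fix $x\in Y$. Let $y_j$ be a point of $X_j$ nearest to $x$, and let $\gamma_j=\tau_jd(x,X_{j-1})$. Then $y_J=x$ and $\tau_jd(y_j,y_{j-1})\le2\gamma_j$. The probability of this one path gives
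$$-\ln\mu(x)\le\sum_{j\le J}\big(2\gamma_j+\ln c_j(y_{j-1})\big).$$
Since $d(x,Y_t)\ge d(x,X_{j-1})$ for $t\in[\tau_{j-2},\tau_{j-1}]$, we have $\sum_j\gamma_j\le CV$.

It remains to bound the terms $\ln c_j(y_{j-1})$. If $\gamma_j\ge1$, such a term is at most $\gamma_j$. If $|X_j|=1$, it is zero.

In the remaining case, let $z$ be a point of $X_j\setminus\{y_{j-1}\}$ nearest to $y_{j-1}$, and let $r=\tau_jd(z,y_{j-1})\ge2$. By (5), $\ln c_j(y_{j-1})\le e^{-r/2}$. Since $\gamma_j<1$, we have $1\le\tau_jd(x,z)\le2r$. With $m=\lfloor\log_2|x-z|\rfloor$, it follows that
$$B\tau_j2^m\ge\tfrac12,\qquad \ln c_j(y_{j-1})\le\exp(-B\tau_j2^m/4).$$
For each fixed $m$, these bounds sum over $j$ to at most $C$, because $\tau_j$ is a geometric sequence. At most $\Delta$ values of $m$ occur. Hence $-\ln\mu(x)\le C(V+\Delta)$. ∎

Applying Lemmas 3.2 and 3.3, each with $\varepsilon/2$, gives the following.

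**Theorem 3.4.** Let $0<\varepsilon\le1$. Every profile $\phi$ with maximum $K$ is $\varepsilon$-realised on $[0,\infty)$ by a weighted set in $\mathbb R^n$ with $L(\mu)\le C(\mathcal A_n(\phi)+\ln K)$.

### 3.3 Removing the Weights

**Lemma 3.5.** Let $(Y,\mu)$ be a weighted set in $\mathbb R^n$ with $|Y|\ge2$. Let $T>0$, $0<\delta\le\frac12$ and $N\ge e^{L(\mu)}/\delta$. There is an $N$-point set $X\subset\mathbb R^n$ for which $\sigma_X/\sigma_\mu$ and $\sigma_X'/\sigma_\mu'$ are both $1+O(\delta)$ on $[0,T]$. The implied constants are absolute.

*Proof.* Round the numbers $N\mu(y)$ up or down to integers $N_y$ with sum $N$. Replacing $\mu(y)$ by $N_y/N$ multiplies each mass by a factor in $[1-\delta,1+\delta]$. It therefore multiplies $\sigma_\mu$ and
$$\sigma_\mu'(t)=\sum_{x,y}\frac{\mu(x)\mu(y)\,d(x,y)\,e^{-td(x,y)}}{Z_t(x)^2}>0$$
by $1+O(\delta)$. Now replace each $y$ by $N_y$ distinct points near $y$. As these points tend to $y$, the spread and its derivative converge uniformly on $[0,T]$. ∎

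**Theorem 3.6.** Let $0<\varepsilon\le\frac12$, let $\phi$ be a profile with maximum $K$, and suppose $\phi(e^{-\varepsilon}T)=K$. The least size $N$ of a subset of $\mathbb R^n$ that $\varepsilon$-realises $\phi$ on $[0,T]$ satisfies
$$C^{-1}(\mathcal A_n(\phi)+\ln K)\le\ln N\le C(\mathcal A_n(\phi)+\ln K).$$

*Proof.* The upper bound follows from Theorem 3.4 with $\varepsilon/2$, and Lemma 3.5 with $\delta$ a small multiple of $\varepsilon$.

For the lower bound, let $X$ realise $\phi$. Then $N\ge\sigma_X(T)\ge e^{-1/2}K$, so $N\ge2$ and $\ln N\ge\frac14\ln K$. For $s\le e^{-\varepsilon}T$,
$$\mathcal A_n(\sigma_X)\ge\frac{\sigma_X(e^\varepsilon s)^{1/n}}{e^\varepsilon s}\int_0^{e^{-\varepsilon}s}\sigma_X^{-1/n}\ \ge\ e^{-4\varepsilon}\,\frac{\phi(s)^{1/n}}s\int_0^s\phi^{-1/n}.$$
Thus $\mathcal A_n(\phi)\le e^{4\varepsilon}\mathcal A_n(\sigma_X)$, and Theorem 2.3 completes the proof. ∎

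## 4 The Length of a False Plateau

A plateau is a property of the derivative of the spread. We gain control of the derivative by averaging over dilates.

### 4.1 Prescribing the Spread Dimension

**Theorem 4.1.** Let $G\ge1$, $T>1$ and $0<\varepsilon\le1$, and let $g:\mathbb R\to[0,G]$ be $G$-Lipschitz. Put $\psi(t)=\exp\int_0^{\ln t}g$ on $[1,T]$, and extend $\psi$ by constants on both sides.

There is $C=C(n,G,\varepsilon)$ such that, whenever $\ln N\ge C(\mathcal A_n(\psi)+\ln\psi(T))$, some $N$-point set $X\subset\mathbb R^n$ satisfies
$$|\mathcal G\sigma_X(t)-g(\ln t)|\le\varepsilon,\qquad\Big|\ln\frac{\sigma_X(t)}{\sigma_X(1)\psi(t)}\Big|\le\varepsilon\qquad(1\le t\le T).$$

*Proof.* Let $a\in(0,\frac12)$ be small. The implied constants below depend only on $G$. Put $\Psi(u)=\exp\int_0^ug$ and $k=e^G/a^2$.

Define a profile $\phi$ to be $1$ on $[0,e^{-1})$, to be $\lfloor k\Psi(\ln t)\rfloor$ on $[e^{-1},e^2T]$, and to be constant afterwards. The ratio $\phi/\psi$ lies between $1$ and $ke^{2G}$. So Theorem 3.4, with accuracy $a^2$, gives a weighted set $(Y,\mu)$ with
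$$L:=L(\mu)\le C(n,G,a)\big(\mathcal A_n(\psi)+\ln\psi(T)\big)$$
and
$$f(u):=\sigma_\mu(e^u)=k\Psi(u)(1+O(a^2))\qquad(0\le u\le\ln T+1).$$

Let $F(u)=a^{-1}\int_0^af(u+v)\,dv$. We have $\Psi(u+a)/\Psi(u)=1+ag(u)+O(a^2)$. Hence, on $[0,\ln T]$,
$$F=k\Psi\cdot(1+O(a)),\qquad F'(u)=\frac{f(u+a)-f(u)}a=k\Psi(u)\big(g(u)+O(a)\big).\tag{7}$$

For $x\in Y$ we have $Z_{e^u}(x)\ge e^{-L}$. The first two derivatives of $Z_{e^u}(x)$ in $u$ have absolute value at most $1$. Therefore $|f'|,|f''|\le3e^{3L}$. With $m=\lceil3e^{3L}\rceil$, the Riemann sum
$$F_m(u)=\frac1m\sum_{i=0}^{m-1}f(u+ai/m)$$
satisfies $|F_m-F|\le a$ and $|F_m'-F'|\le a$. Since $k\Psi\ge1$, the estimates (7) also hold for $F_m$.

Take disjoint translates of the $m$ dilates $e^{ai/m}Y$, each with masses $\mu/m$. As the translates move apart, the spread of their union at $t=e^u$ converges to $mF_m(u)$ in $C^1[0,\ln T]$. The smallest mass of the union is at least $e^{-4L-2}$.

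Now apply Lemma 3.5 with $\delta=a$. Both quantities in the statement are then $O(a)$, and it remains to choose $a$ in terms of $G$ and $\varepsilon$. ∎

### 4.2 Plateaus on Manifolds

We use a theorem of Gigante and Leopardi [3, Theorem 2], in the following special case. For every sufficiently large $N$, a closed $n$-manifold $M$ has a partition into $N$ measurable sets of volume $1/N$ and diameter at most $C_MN^{-1/n}$.

**Theorem 4.2.** Let $M$ be a closed $n$-manifold, let $D>n$, and let $0<\varepsilon\le1$. There are positive constants $c,C,C_0$, depending only on $M,D,\varepsilon$, such that the following hold whenever $0<h\le\operatorname{diam}M$ and $Nh^n\ge C_0$.

1. For every $N$-point set $X\subset M$ of mesh at most $h$, every interval of height at least $D$ has length at most $C(\ln(Nh^n))^{n/(D-n)}$.

2. There is an $N$-point set $X\subset M$ of mesh at most $h$ with an interval of height at least $D$ and length $c(\ln(Nh^n))^{n/(D-n)}$, throughout which $|\mathcal G\sigma_X-D|\le\varepsilon$.

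*Proof.* **Part 1.** Let the interval be $[t_1,t_2]$, of length $\Lambda$. The mesh condition and (1) give
$$Z_t(x)\le e^{th}I(x,t)\le C(1+t)^{-n}\qquad(t\le1/h).\tag{8}$$
Hence $\sigma_X(t)\ge C^{-1}(1+t)^n$ for $t\le1/h$. Lemma 2.2 with $\alpha=1$ gives $\sigma_X(t)\le C(1+t)^n$ for all $t$. So if $t_1\le1/h$, then $\Lambda^D\le C\Lambda^n$, and $\Lambda$ is bounded.

If $t_1>1/h$, take $r=t_1/2$ and $s=t_2$ in Theorem 2.3. By (8),
$$1/w_r(x)=NZ_r(x)\le NZ_{1/(2h)}(x)\le CNh^n.$$
Keeping only the integral over $[t_1/2,t_1]$, we obtain $\frac12\Lambda^{D/n-1}\le C\ln(Nh^n)$, as required.

**Part 2.** For $C_0$ large, partition $M$ into $N$ cells of equal volume and diameter at most $h/32$. Let $\{a_i\}$ be a maximal $h/4$-separated subset of $M$. Choose a point in each cell, and allocate the cell to an $a_i$ nearest to that point.

The cells allocated to $a_i$ lie in $B(a_i,h/2)$, and they include every cell that meets $B(a_i,h/16)$. Their number $N_i$ is therefore at least a constant multiple of $Nh^n$. For $C_0$ large, this gives $\ln N_i\ge\frac12\ln(Nh^n)$.

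Let $T=c(\ln(Nh^n))^{n/(D-n)}$, and let $g$ be the constant $D+1/\ln T$. Once $c$ is fixed, we may take $C_0$ so large that $T\ge e^{4/\varepsilon}$. For the function $\psi$ of Theorem 4.1 we have $\psi(T)=eT^D$ and
$$\mathcal A_n(\psi)\le T^{g/n-1}\Big(1+\int_1^\infty t^{-g/n}dt\Big)\le\frac{eD}{D-n}\,T^{(D-n)/n}.$$
For $c$ small enough, Theorem 4.1 therefore applies to every $N_i$, with $G=D+1$ and accuracy $\varepsilon/2$. It gives $N_i$-point sets $X_i\subset\mathbb R^n$ such that
$$|\mathcal G\sigma_{X_i}-D|\le\tfrac34\varepsilon\ \text{ on }[1,T],\qquad\sigma_{X_i}(T)\ge e^{1/2}T^D\sigma_{X_i}(1).$$
The sum $\sum_i\sigma_{X_i}$ satisfies the same two inequalities.

Identify each tangent space $T_{a_i}M$ isometrically with $\mathbb R^n$, and let $X=\bigcup_i\exp_{a_i}(\lambda X_i)$. As $\lambda\to0$, distances divided by $\lambda$ tend to the Euclidean distances within each $X_i$. Between different $X_i$ they tend to infinity. This holds for either distance on $M$. Thus $\sigma_X(t/\lambda)\to\sum_i\sigma_{X_i}(t)$ in $C^1[1,T]$, and for small $\lambda$ the interval $[1/\lambda,T/\lambda]$ has the required properties.

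Finally, transfer the $N_i$ points near $a_i$ into the $N_i$ cells allocated to $a_i$, one to each cell. This changes no volumes. For small $\lambda$ the altered cells still lie in $B(a_i,h/2)$, so $X$ has mesh at most $h$. ∎

**Remark 4.3.** For $N$ points of $\mathbb R^n$ the upper bound is explicit, and it also takes earlier scales into account. Suppose that $[t_1,t_2]$ has height at least $D>n$, and that $\mathcal G\sigma_X\ge n$ on $(t_0,t_1)$, where $0<t_0\le t_1$. Then
$$\int_0^{t_1}\sigma_X^{-1/n}\ge t_1\,\sigma_X(t_1)^{-1/n}\big(1+\ln(t_1/t_0)\big),$$
so Theorem 2.3 gives
$$\Big(1+\ln\frac{t_1}{t_0}\Big)\Big(\frac{t_2}{t_1}\Big)^{(D-n)/n}\le e\Big(1+\frac2n\ln N\Big).$$
A long stretch of growth at rate $n$ therefore shortens any false plateau that immediately follows it.

**Remark 4.4.** If $g$ is a constant $D\in[0,n]$, then $\mathcal A_n(\psi)\le1+\ln T$. Theorem 4.1 then produces plateaus in $\mathbb R^n$ whose length is a positive power of $N$. So the possible length drops from polynomial to polylogarithmic exactly when the height exceeds $n$.

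## 5 Examples with a Nearly Optimal Constant

Let $\mathfrak a_n(N)$ be the supremum of $\mathcal A_n(\sigma_X)$ over all $N$-point subsets of $\mathbb R^n$. The following examples are built from a Takagi-type sum of distances to lattices.

**Lemma 5.1.** Let $m\ge1$ be an integer, let $p\ge5$ be odd, and let $\theta>0$. Put
$$W(x)=\sum_{j=0}^{m-1}\operatorname{dist}(p^jx,\mathbb Z^n),\qquad\Omega=\big\{x\in(-\tfrac12,\tfrac12)^n:W(x)<m\theta\big\}.$$
Then
$$\liminf_{N\to\infty}\frac{\mathfrak a_n(N)}{\ln N}\ge\frac{1-3/p}{\theta}\Big(\frac{\mathrm{vol}\,\Omega}{n!\,\omega_n}\Big)^{1/n}.$$

*Proof.* Let $\Gamma_j=p^{-j}\mathbb Z^n\cap(-\frac12,\frac12)^n$, which has $p^{nj}$ points. Fix $\ell>0$ and let $\lambda\to\infty$. Consider
$$Y=\Omega\cap\big(\Gamma_{m-1}\cup(\ell/\lambda)\mathbb Z^n\big).$$
Give $x\in Y$ a mass proportional to $e^{-\lambda W(x)}$, with an extra factor $\lambda^{n+1}$ if $x\in\Gamma_{m-1}$. Then $|Y|=O(\lambda^n)$ and $L(\mu)\le\lambda m\theta+O(\ln\lambda)$.

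**Small scales.** For $0\le j<m$, put $t_j=\lambda(1-2/p)p^j$. Let $x\in Y\setminus\Gamma_j$, and let $y$ be a nearest point of $p^{-j}\mathbb Z^n$. Since $p$ is odd, $y\in\Gamma_j$. The terms of $W$ with index at least $j$ vanish at $y$, so
$$W(x)-W(y)\ge\Big(p^j-\sum_{i<j}p^i\Big)|x-y|\ge p^j\Big(1-\frac1{p-1}\Big)|x-y|.$$
In particular $y\in Y$. We have $w_{t_j}(x)\le e^{t_j|x-y|}\mu(x)/\mu(y)$. This is at most $\lambda^{-n-1}$ if $x\notin\Gamma_{m-1}$, and it is exponentially small in $\lambda$ otherwise. Hence $\sigma_\mu(t_j)\le p^{nj}+o(1)$. By monotonicity,
$$\int_0^{t_{m-1}}\sigma_\mu^{-1/n}\ge(1-o(1))\,\lambda m(1-3/p).\tag{9}$$

**A large scale.** Let $s=\lambda(p^m+\ell^{-1/2})$ and $\Sigma_\ell=\sum_{k\in\mathbb Z^n}e^{-\sqrt\ell|k|}$. The function $W$ is $p^m$-Lipschitz. So every $x\in Y$ at distance at least $\lambda^{-1/2}$ from $\Gamma_{m-1}$ satisfies
$$1/w_s(x)\le\Sigma_\ell+p^{nm}\lambda^{n+1}e^{-\sqrt{\lambda/\ell}}=\Sigma_\ell+o(1).$$
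Since $\Omega$ is open, there are at least $(1-o(1))(\lambda/\ell)^n\,\mathrm{vol}\,\Omega$ such points. Therefore
$$\frac{\sigma_\mu(s)^{1/n}}s\ge(1-o(1))\frac{(\mathrm{vol}\,\Omega)^{1/n}}{\Sigma_\ell^{1/n}(\ell p^m+\sqrt\ell)}.\tag{10}$$

Take $\lambda=(\ln N-\sqrt{\ln N})/(m\theta)$. Then $Ne^{-L(\mu)}\to\infty$, so Lemma 3.5 transfers (9) and (10) to $N$-point sets. Multiply the two estimates and let $N\to\infty$. Finally let $\ell\to0$, using $\ell^{n/2}\Sigma_\ell\to n!\,\omega_n$. ∎

For the upper bound we use two facts about the magnitude $\operatorname{Mag}$.

- The spread $\sigma_X(1)$ of a finite set $X\subset\mathbb R^n$ is at most $\operatorname{Mag}(X)$ [11, Theorem 2].
- The magnitude of the closed ball $B_r\subset\mathbb R^n$ is the supremum of the magnitudes of its finite subsets, and $\operatorname{Mag}(B_r)\sim r^n/n!$ as $r\to\infty$ [1, Section 1.1 and Theorem 1].

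**Theorem 5.2.** For every $n\ge1$,
$$\frac1{(n!)^{1/n}}\le\liminf_{N\to\infty}\frac{\mathfrak a_n(N)}{\ln N}\le\limsup_{N\to\infty}\frac{\mathfrak a_n(N)}{\ln N}\le\frac{1+1/n}{(n!)^{1/n}}.$$
Moreover, $\mathfrak a_1(N)\sim2\ln N$.

*Proof.* In Lemma 5.1 take $m=1$ and $\theta=\frac12$, so that $\Omega$ is a ball of radius $\frac12$. Letting $p\to\infty$ gives the first inequality.

When $n=1$, the ergodic theorem for $x\mapsto px\bmod1$ gives $W/m\to\frac14$ almost everywhere as $m\to\infty$. So $\mathrm{vol}\,\Omega\to1$ for each $\theta>\frac14$. Letting $\theta\downarrow\frac14$ and $p\to\infty$ gives the lower bound $2$.

For the upper bound, fix $a>(n!)^{-1/n}$, and choose $b>0$ with $\operatorname{Mag}(B_r)\le(ar+b)^n$ for all $r\ge0$. Let $X$ have $N$ points. Deleting points from $X$ can only increase the weights $w_s$ of those that remain. Hence, for each $y\in X$,
$$\sum_{x:\ s|x-y|\le r}w_s(x)\le(ar+b)^n .$$

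Let $(x,y)$ have the law $\pi_t$ from the proof of Theorem 2.3. Put $U=as|x-y|+b$ and $q=\sigma_X(t)/\sigma_X(s)$. By (3), $\mathbb P(U\le u)\le qu^n$ for all $u\ge0$. Therefore
$$as\rho(t)+b=\mathbb E\,U\ge\int_0^{q^{-1/n}}(1-qu^n)\,du=\frac n{n+1}\,q^{-1/n}.$$
Averaging over $t\in[0,s]$ and using (2) gives
$$\mathcal A_n(\sigma_X)\le\Big(1+\frac1n\Big)(a\ln N+b).$$
Let $N\to\infty$, and then let $a\downarrow(n!)^{-1/n}$. For $n=1$ the resulting bound is $2$, which matches the lower bound. ∎

For $n\ge2$ we have not determined the exact coefficient within this interval.

## References

[1] J. A. Barceló and A. Carbery. On the magnitudes of compact sets in Euclidean spaces. *Amer. J. Math.* 140 (2018), 449–494. arXiv:1507.02502.

[2] M. Boedihardjo, T. Strohmer and R. Vershynin. Metric geometry of the privacy-utility tradeoff. arXiv:2405.00329, 2024.

[3] G. Gigante and P. Leopardi. Diameter bounded equal measure partitions of Ahlfors regular metric measure spaces. *Discrete Comput. Geom.* 57 (2017), 419–430. arXiv:1510.05236.

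[4] K. Dunne. Metric space spread, intrinsic dimension and the manifold hypothesis. arXiv:2308.01382, 2023.

[5] K. Dunne. Efficiently approximating spread dimension with high confidence. arXiv:2408.14590, 2024.

[6] J.-P. Eckmann and D. Ruelle. Fundamental limitations for estimating dimensions and Lyapunov exponents in dynamical systems. *Physica D* 56 (1992), 185–187.

[7] I. Issa, A. B. Wagner and S. Kamath. An operational approach to information leakage. *IEEE Trans. Inform. Theory* 66 (2020), 1625–1657.

[8] M. W. Meckes. Magnitude, diversity, capacities, and dimensions of metric spaces. *Potential Anal.* 42 (2015), 549–572.

[9] B. Muckenhoupt. Weighted norm inequalities for the Hardy maximal function. *Trans. Amer. Math. Soc.* 165 (1972), 207–226.

[10] F. McSherry and K. Talwar. Mechanism design via differential privacy. *Proc. 48th IEEE FOCS* (2007), 94–103.

[11] S. Willerton. Spread: a measure of the size of metric spaces. *Internat. J. Comput. Geom. Appl.* 25 (2015), 207–225. arXiv:1209.2300.

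[12] A. L. Vol'berg and S. V. Konyagin. On measures with the doubling condition. *Math. USSR-Izv.* 30 (1988), 629–638.
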